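# The Price of the Conditional Oracle: A Two-Thirds Law for Conditional Super Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Super Learner uses different models from a library in different parts of the covariate space. Its original guarantee compares it with the best selector in a restricted class. Here the comparison is with the unrestricted *conditional oracle*, which knows the best model at every point. Let $\rho$ be this oracle's integrated bias–variance bound. We give an algorithm whose risk is $O(K\rho^{2/3}\log^2(Kn))$ for every bounded regression function. The library may consist of $K$ local polynomial smoothers with arbitrary symmetric convex windows, in any dimension, or of $K$ regressograms on commuting partitions. The exponent $2/3$ cannot be improved, even for three regressograms. For arbitrary partitions the optimal bound is $\sqrt{K\rho}$, up to a logarithm. The algorithm needs no search over selectors and returns a decision list.

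## 1 Introduction

Cross validation performs essentially as well as an oracle that knows the best algorithm in a library [1]. Valdes, Interian, Gennatas and van der Laan [2] let the choice depend on the covariates (see also [3]). Their Conditional Super Learner (CSL) has the form
$$\sum_{k=1}^K \mathbb 1\{o(x)=k\}F_k(x),$$
with a selector $o$ and experts $F_k$ fitted on regions. They compare it with the best member of a class of bounded sectional variation. This leaves open how close one can come to the oracle that picks the best expert at each $x$, however irregular its choices.

When the experts are smoothers, this is the problem of ideal spatial adaptation [4]. For nested windows, Lepski's method attains the oracle's uniform bias–variance bound up to a logarithm [5, 6]. Most libraries are not nested, because their members use different variables or smooth in different directions.

Selection rules for such libraries were developed in [7, 8, 9]. The pointwise inequality in [9, Theorem 1], however, replaces the bias at $x$ by its largest average over all the library's windows around $x$. An expert then gets credit only if it is also accurate along the windows of its competitors. Tree methods [10] compete with partitions into few boxes, which can be far worse than the conditional oracle (Section 4).

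The closest result is due to Chatterjee and Goswami [11], who use sleeping experts [12] to compete with the best polynomial on every dyadic rectangle at once. Adding up such bounds gives the square root of the oracle's risk. We know of no better exponent in the literature for unordered libraries.

This article determines the optimal exponents. We:

1. Construct a CSL with risk of order $K\rho^{2/3}$, up to logarithms, with no assumption on the regression function or on the oracle's selector.
2. Prove that no estimator achieves a larger exponent.
3. Show that the optimal bound becomes $\sqrt{K\rho}$ for partitions that do not commute.
4. Show that the size of the library must enter polynomially, unlike in ordinary super learning.

The main new step concerns experts that look reliable on their own windows but contradict each other. We prove that a very small set of them takes part in every contradiction. Only this set needs to be validated.

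## 2 Imitating the Conditional Oracle

We observe $n$ independent copies of $(X,Y)$, with $Y\in[0,1]$ and $\psi_0(x)=E(Y\mid X=x)$. The law $P_X$ satisfies $\kappa^{-1}\mu\le P_X\le\kappa\mu$ for a known probability measure $\mu$ on $\mathcal X$ and a known $\kappa$. Loss is measured on a region $\Omega\subseteq\mathcal X$. We write
$$d_0(h)=\int_\Omega(h-\psi_0)^2\,dP_X,\qquad \|h\|_W^2=\frac1{\mu(W)}\int_W h^2\,d\mu,\qquad L=\log_2(2Kn).$$

### 2.1 Definition of the conditional oracle

To predict at $x$, the $k$-th expert fits a function from a linear space $\mathcal P$, of dimension $p$, on a window $W_k(x)$. We treat two types of library.

**Type A: commuting regressograms.** The space $\mathcal X=\Omega$ is arbitrary and $\mathcal P$ consists of the constants. The window $W_k(x)$ is the cell containing $x$ in a finite partition $\Pi_k$ into sets of positive measure. Any two of the partitions *commute*: they have a common coarsening such that, for cells $T\in\Pi_k$ and $T'\in\Pi_{k'}$ inside the same coarse cell $Q$,
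$$\mu(T\cap T')=\mu(T)\mu(T')/\mu(Q).$$
Examples are tables on different subsets of independent categorical covariates, and dyadic grids with different resolutions along the axes under a product measure.

**Type B: local polynomial smoothers.** Here $\mu$ is uniform on $\mathcal X=[-1,2]^d$, and $\Omega=[0,1]^d$, which avoids boundary effects. The space $\mathcal P$ consists of the polynomials of degree at most $s$. The windows are $W_k(x)=x+U_k$, where the $U_k\subseteq[-1,1]^d$ are arbitrary convex bodies symmetric about the origin.

Positive constants $C,c_0$ may change from line to line. They depend only on $\kappa$ for regressograms, and only on $\kappa,d,s$ for type B.

**Definition 1.** The *ideal conditional risk* is $\rho=\rho(\psi_0)=\int_\Omega r\,d\mu$, where
$$r(x)=1\wedge\min_k\inf_{q\in\mathcal P}\Big\{(q(x)-\psi_0(x))^2+\|q-\psi_0\|^2_{W_k(x)}+\frac1{n\mu(W_k(x))}\Big\}.$$

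The terms are the squared bias at $x$, the average squared bias on the window, and the variance. When $P_X=\mu$, the usual projection estimator on the best window, truncated to $[0,1]$, has mean squared error at most $Cr(x)$. So an oracle does achieve risk $C\rho$. Always $1/(Cn)\le\rho\le1$.

The classical benchmark [6] uses the supremum of the bias over the window. It is at least $\rho/2$, so our upper bounds also apply to it.

Some control of the bias away from $x$ is necessary, because an expert can be right by accident. Partition $[0,1)$ into one, two and four equal intervals. Let $\psi_0$ be $1/4$ on the second quarter and $7/8$ on the second half. On the first quarter, let it take the values $3/8$ and $5/8$ on sets of equal measure. Every point then has an unbiased expert with variance $O(1/n)$, although the pattern on the first quarter is arbitrary.

### 2.2 Cells and claims

We first reduce each expert to a finite partition $\Pi_k$ of $\Omega$, in which each cell $T$ has a fitting window $T^*\supseteq T$.

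For regressograms, $T^*=T$. For type B, put $A_k=U_k/5$ and choose a maximal set of points $x_T\in\Omega$ whose pairwise differences lie outside $A_k$. The sets $x_T+A_k$ cover $\Omega$, and the sets $x_T+A_k/2$ are disjoint. Shrink the cover to a partition with cells $T\subseteq x_T+A_k$, and put $T^*=x_T+4A_k$.

In both cases:

- **(P1)** Each point lies in at most $C$ fitting windows of $\Pi_k$.
- **(P2)** If $x\in T\in\Pi_k$, then $T^*\subseteq W_k(x)$ and $\mu(W_k(x))\le C\mu(T^*)$.
- **(P3)** $\sup_{T^*}|q|\le C\|q\|_{T^*}$ for all $q\in\mathcal P$.

For type B, (P1) follows by comparing volumes. Property (P3) holds on every convex body, by affine invariance and John's theorem.

**Definition 2.** A *claim* is a pair $c=(T,v)$. Here $T$ is a cell of a specified $\Pi_k$, and the *level* $v\in\{1,2,4,\dots\}$ is at most $n\mu(T^*)$. Its *weight* is
$$a(c)=\mu(T^*)/v\ \ge\ 1/n.$$
Let $q_T^0$ be the $\|\cdot\|_{T^*}$-projection of $\psi_0$ on $\mathcal P$. The claim is *true* if $\|q_T^0-\psi_0\|_{T^*}^2\le1/v$. It *serves* $x\in T$ if it is true and $(q_T^0(x)-\psi_0(x))^2\le1/v$.

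There are at most $L$ levels, and by (P1) at most $CKn$ cells carry a claim. Let $c_x$ be a claim of highest level serving $x$, and let $v(x)$ be its level. Put $v(x)=1$ if no claim serves $x$.

Suppose $r(x)<1$. Take $k,q$ attaining $r(x)$ within a factor of two, and let $x\in T\in\Pi_k$. Both $\|q_T^0-\psi_0\|_{T^*}$ and $\|q_T^0-q\|_{T^*}$ are at most $\|q-\psi_0\|_{T^*}$. By (P2) and (P3), each of
$$\|q_T^0-\psi_0\|_{T^*}^2,\qquad (q_T^0(x)-\psi_0(x))^2,\qquad 1/(n\mu(T^*))$$
is at most $Cr(x)$. Hence $1/v(x)\le Cr(x)$, and this also holds when $r(x)=1$. Therefore
$$\int_\Omega\frac{d\mu(x)}{v(x)}\le C\rho,\qquad \mu\{x\in\Omega:v(x)\le\ell\}\le C\rho\ell. \tag{1}$$

### 2.3 Fitting the experts

We assume $n\ge12KL$, since otherwise our upper bounds are trivial. Split the data into three parts of size $m=\lfloor n/3\rfloor$. The first part gives a pilot fit by the sleeping experts method [11, 12].

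**Lemma 2.1.** *There are a pilot estimator $f:\mathcal X\to[0,1]$ and a number $\tau=CL\ge1$ such that, with probability at least $1-1/n$,*
$$\|f-\psi_0\|_{T^*}^2\le\tau/v\quad\text{for every true claim }(T,v). \tag{2}$$
*The partitions need not commute.*

**Proof:** For each cell carrying a claim, take an $n^{-1/2}$-net of the unit ball of $(\mathcal P,\|\cdot\|_{T^*})$ and truncate its members to $[0,1]$. This gives $J$ pairs $(W,q)$, with $W=T^*$ and $\log J\le CL$.

Start with weight one on every pair. At step $i$, let $f_i(x)$ be the weighted average of $q(x)$ over the pairs with $x\in W$, or zero if there are none. Then multiply the weight of $(W,q)$ by
$$\exp\big\{\tfrac12\mathbb 1_W(X_i)\big[(Y_i-f_i(X_i))^2-(Y_i-q(X_i))^2\big]\big\}.$$
The total weight never increases, because $e^{-z^2/2}$ is concave on $[-1,1]$.

Fix $(W,q)$. For $h$ with values in $[0,1]$, put
$$Z_i(h)=\mathbb 1_W(X_i)\big[(Y_i-h(X_i))^2-(Y_i-\psi_0(X_i))^2\big],\qquad d_W(h)=\int_W(h-\psi_0)^2dP_X.$$
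No weight exceeds $J$, so $\sum_i Z_i(f_i)\le\sum_i Z_i(q)+2\log J$.

We have $|Z_i(h)|\le1$, $EZ_i(h)=d_W(h)$ and $EZ_i(h)^2\le4d_W(h)$. Hence
$$Ee^{\pm Z_i(h)/8}\le\exp\{\pm d_W(h)/8+d_W(h)/16\}.$$
By Markov's inequality, for any predictable sequence $h_i$, each of the inequalities
$$\sum_i d_W(h_i)\le2\sum_i Z_i(h_i)+16\xi,\qquad 2\sum_i Z_i(h_i)\le3\sum_i d_W(h_i)+16\xi \tag{3}$$
holds with probability at least $1-e^{-\xi}$.

Apply the first to $f_i$ and the second to $q$, with $\xi=CL$, and take a union bound over the pairs. By convexity, $f=m^{-1}\sum_i f_i$ satisfies
$$d_W(f)\le3d_W(q)+CL/n\quad\text{for all pairs }(W,q).$$
For a true claim, choose the net point nearest to $q_T^0$. The right side is then at most $CL\mu(T^*)/v$, which gives (2). $\square$

Let $q_T$ be the $\|\cdot\|_{T^*}$-projection of $f$ on $\mathcal P$. The fitted expert $F_k$ equals $q_T$, truncated to $[0,1]$, on each $T\in\Pi_k$ that carries a claim. It is zero elsewhere.

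Call $(T,v)$ *plausible* if
$$\|f-q_T\|_{T^*}^2\le4\tau/v.$$
This can be checked from the data. Under (2) every true claim is plausible, since $\|f-q_T\|_{T^*}\le\|f-q_T^0\|_{T^*}$. Also $\|q_T-q_T^0\|_{T^*}\le\|f-\psi_0\|_{T^*}$, so (P3) gives
$$(q_T(x)-\psi_0(x))^2\le C\tau/v(x)\quad\text{when }c_x=(T,v(x)). \tag{4}$$

### 2.4 Finding the disputed claims

Fix a tuning parameter $w\in\{2,4,8,\dots\}$ with $w\le n$. Keep only the plausible claims of level at least $w$. Two of them, $(T,v)$ and $(T',v')$, *conflict* if
$$(q_T(x)-q_{T'}(x))^2>w/\min(v,v')\quad\text{for some }x\in T\cap T'.$$
Claims from the same partition never conflict. Let $G_\ell$ be the graph whose edges are the conflicts with $\max(v,v')=\ell$.

We cover its edges by the procedure of Bar-Yehuda and Even [13]. Start with $\lambda_e=0$ on every edge, and call $\sum_{e\ni c}\lambda_e$ the *load* of $c$. Visit each edge once, and raise $\lambda_e$ until the load of one of its endpoints equals that endpoint's weight. Let $S_\ell$ be the set of claims whose final load equals their weight.

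Every edge of $G_\ell$ has an endpoint in $S_\ell$. Every member of $S_\ell$ has level at most $\ell$. The total weight satisfies $a(S_\ell)\le2\sum_e\lambda_e$.

The claims of level $\ell$ in a single partition can have total weight of order $1/\ell$. The next lemma gains a factor $1/w$ over this, and it is the source of the exponent $2/3$.

**Lemma 2.2.** *For a library of type A or B, and for any pilot $f$,*
$$a(S_\ell)\le\frac{CK^2L^2}{w\ell}. \tag{5}$$

**Proof:** Fix $k\ne k'$ and a level $v'\le\ell$. Consider only the edges $e$ joining $(T_e,\ell)$ to $(T'_e,v')$, with $T_e\in\Pi_k$ and $T'_e\in\Pi_{k'}$. There are at most $K^2L$ such classes of edges, so it suffices to prove $\sum_e\lambda_e\le C\tau/(w\ell)$ for one class.

Write $q_e,q'_e$ for the two fitted functions and $V_e,V'_e$ for their fitting windows. Put $\Delta^2=w/v'$. Choose $x_e\in T_e\cap T'_e$ with $|q_e(x_e)-q'_e(x_e)|>\Delta$.

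*Step 1: a matrix of low rank.* We split the edges into groups $Q$ and assign numbers $m_Q$ with $\sum_Q m_Q\le C$. For each group we construct a matrix $M$, indexed by its edges, such that
$$\operatorname{rank}M\le2p,\qquad |M_{ee}|>\Delta,\qquad M_{eh}^2\le\frac{Cm_Q}{\mu(V_e)\mu(V'_h)}\int_{V_e\cap V'_h}(q_e-q'_h)^2\,d\mu. \tag{6}$$

For type A, group the edges by the coarse cell $Q$ containing $x_e$. Put $m_Q=\mu(Q)$ and $M_{eh}=q_e-q'_h$. The rank is at most two, and the last condition is the definition of commuting.

For type B, write $A=A_k$ and $B=A_{k'}$, and let $|\cdot|$ denote volume. A maximal packing gives a cover of $\Omega$ by at most $C/|A+B|$ translates $x_Q+A+B$. Assign each edge to a translate containing $x_e$, and put $m_Q=|A+B|$. Within a group, write $x_e=x_Q+y_e+z_e$ with $y_e\in A$ and $z_e\in B$. Define
$$x_{eh}=x_Q+y_h+z_e,\qquad M_{eh}=q_e(x_{eh})-q'_h(x_{eh}).$$
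Each row of the first term is a member of $\mathcal P$ evaluated at the points $y_h$. Each column of the second is a member of $\mathcal P$ evaluated at the points $z_e$. Thus the rank is at most $2p$. Also $x_{ee}=x_e$, so $|M_{ee}|>\Delta$.

Since $x_{eh}-x_e\in2A$ and $x_{eh}-x_h\in2B$, the body $x_{eh}+(A\cap B)$ lies in $V_e\cap V'_h$. Applying (P3) on that body gives
$$M_{eh}^2\le \frac{C}{|A\cap B|}\int_{V_e\cap V'_h}(q_e-q'_h)^2\,d\mu.$$
Every set $A\cap(x-B)$ lies in a translate of $2(A\cap B)$, so
$$|A|\,|B|=\int_{A+B}|A\cap(x-B)|\,dx\le2^d\,|A+B|\,|A\cap B|.$$
The last two displays prove (6).

*Step 2: a large diagonal forces large entries elsewhere.* Every real square matrix $N$ satisfies $(\operatorname{tr}N)^2\le\operatorname{rank}(N)\sum_{e,h}N_{eh}^2$, by Cauchy–Schwarz on its singular values. This is a standard rank argument; see [14].

Fix a group and let $\lambda_Q$ be the sum of its $\lambda_e$. Taking $N_{eh}=\operatorname{sign}(M_{ee})\sqrt{\lambda_e\lambda_h}\,M_{eh}$ gives
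$$\Delta^2\lambda_Q^2\le2p\sum_{e,h}\lambda_e\lambda_hM_{eh}^2. \tag{7}$$

*Step 3: plausibility keeps those entries small.* In (6), use
$$(q_e-q'_h)^2\le2(f-q_e)^2+2(f-q'_h)^2.$$
Loads never exceed weights, so (P1) gives, at every point,
$$\sum_h\frac{\lambda_h\mathbb 1_{V'_h}}{\mu(V'_h)}\le\frac C{v'}.$$
The terms containing $(f-q_e)^2$ therefore contribute to the right side of (7) at most
$$\frac{Cm_Q}{v'}\sum_e\lambda_e\|f-q_e\|_{V_e}^2\le\frac{C\tau m_Q\lambda_Q}{v'\ell}.$$
The other terms obey the same bound by symmetry. Hence
$$\lambda_Q\le\frac{C\tau m_Q}{\Delta^2v'\ell}=\frac{C\tau m_Q}{w\ell}.$$
Summing over $Q$ completes the proof. $\square$

A kept claim is *disputed* if it belongs to some $S_\ell$, and *undisputed* otherwise. Undisputed claims never conflict with each other.

At each $x$, choose an undisputed claim of highest level whose cell contains $x$. Let $u(x)$ be its level, and let $g(x)=F_k(x)$ be the prediction of its expert. If there is no such claim, put $u(x)=0$ and $g(x)=F_1(x)$.

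### 2.5 Fitting the selector

The function $g$ is the default prediction. A disputed claim may override it, unless fresh residuals of $f$ point in the direction of $g$.

Split the second part of the data into equal folds indexed by pairs $(\ell,k)$. Put $\beta=C_1KL^2$, where $C_1$ is a sufficiently large constant.

> **Algorithm 1**
>
> 1. On the first part of the data, compute $f$ and the experts $F_k$.
> 2. For each $w$, compute the sets $S_\ell$ and the functions $g,u$. Start with no point taken. Go through the levels $\ell\ge w$ in decreasing order, and within each level through $k=1,\dots,K$:
>    - For each $c=(T,v)\in S_\ell$ with $T\in\Pi_k$, let $D_c$ be the set of $x\in T$ that have $u(x)\le\ell$ and were not taken at an earlier step.
>    - Let $\hat\gamma_c$ be the mean of $\mathbb 1_{D_c}(X)(Y-f(X))(g(X)-f(X))$ on fold $(\ell,k)$.
>    - The claim *passes* if $\hat\gamma_c\le t_c$, where $t_c=\sqrt{\beta a(c)\mu(D_c)}+\beta a(c)$.
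>    - For each cell with a passing claim, *accept* one such claim $c$, mark $D_c$ as taken, and put $\hat\psi_w=F_k$ on $D_c$.
>
>    On points never taken, put $\hat\psi_w=g$.
> 3. Return the $\hat\psi_w$ with the least squared error on the observations of the third part that fall in $\Omega$. Call it $\hat\psi$.

At every point $\hat\psi$ equals one of $F_1,\dots,F_K$, so it is a CSL.

## 3 Theoretical Guarantees

This section proves, in order:

1. The risk bound for Algorithm 1.
2. A matching lower bound on the exponent.
3. The optimal rate for arbitrary partitions.
4. A lower bound on the cost of a large library.

### 3.1 Rate of convergence

**Theorem 3.1.** *For every library of type A or B and every regression function $\psi_0$, Algorithm 1 satisfies*
$$E\,d_0(\hat\psi)\le C\,K\log^2(2Kn)\;\rho(\psi_0)^{2/3}.$$

**Proof:** Put
$$\gamma_c=\int_{D_c}(\psi_0-f)(g-f)\,dP_X.$$
The set $D_c$ and the functions $f,g$ do not depend on the fold used to test $c$. That fold has at least $n/(CKL)$ observations. The summands of $\hat\gamma_c$ are bounded by one and have second moment at most $\kappa\mu(D_c)$.

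Over all $w$ there are at most $CKnL^3$ tests, and $a(c)\ge1/n$. By Bernstein's inequality, with probability at least $1-1/n$ every test has $|\hat\gamma_c-\gamma_c|\le t_c/2$. We work on this event and on (2), and fix $w$.

For a true claim, (2) and Cauchy–Schwarz give
$$|\gamma_c|\le\kappa\sqrt{\tau a(c)\mu(D_c)}\le t_c/2.$$
So every true claim that is tested passes, and every accepted claim has $\gamma_c\le2t_c$. In particular,
$$\text{if }c_x\in S_\ell\text{ and }u(x)\le\ell,\text{ then }x\text{ is taken by the end of round }\ell. \tag{8}$$

Let $D$ be the set of points eventually taken. It is the disjoint union of the accepted sets $D_c$. Let
$$H=\{x\in\Omega:v(x)\ge w\text{ and }c_x\text{ is disputed}\}.$$

*Step 1: the tests are run on small sets.* Every $D_c$ formed in round $\ell$ lies in $\{v(x)\le\ell\}$. To see this, suppose $v(x)>\ell$ and $u(x)\le\ell$. Then $c_x$ is kept but cannot be undisputed. So it belongs to some $S_{\ell'}$ with $\ell'\ge v(x)>\ell$, and by (8) the point $x$ was taken before round $\ell$.

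By (1), the sets accepted in round $\ell$ have total measure at most $C\rho\ell$. Cauchy–Schwarz and (5) give
$$\sum_{c\text{ accepted}}t_c\le\sum_{\ell\ge w}\Big(\sqrt{C\beta\,a(S_\ell)\,\rho\ell}+\beta\,a(S_\ell)\Big)\le CK^{3/2}L^3\sqrt{\frac\rho w}+\frac{CK^3L^4}{w^2}. \tag{9}$$

*Step 2: the default is accurate outside $H\cap D$.* We show that
$$(g(x)-\psi_0(x))^2\le C(w+\tau)/v(x)\quad\text{for }x\in\Omega\setminus(H\cap D). \tag{10}$$
This is trivial if $v(x)<w$. Otherwise, by (4), it suffices to show that $u(x)\ge v(x)$ and that the claim defining $g(x)$ does not conflict with $c_x$. Both are immediate if $c_x$ is undisputed.

Suppose $c_x$ is disputed, so that $x\notin D$. By (8), $c_x\notin S_\ell$ for every $\ell\ge u(x)$. It belongs to some $S_\ell$, and therefore $v(x)\le\ell<u(x)$. A conflict between $c_x$ and the claim defining $g(x)$ would be an edge of $G_{u(x)}$ with no endpoint in $S_{u(x)}$. This is impossible, which proves (10).

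*Step 3: the pilot is accurate on $H$.* The set $H\cap\{v(x)=v\}$ has measure at most $C\rho v$. It is covered by the cells of true claims in $\bigcup_{\ell\ge v}S_\ell$. By (2) and (5), the $\mu$-integral of $(f-\psi_0)^2$ over it is at most
$$\tau\sum_{\ell\ge v}a(S_\ell)\le CK^2L^3/(wv).$$
Apply Cauchy–Schwarz and sum over the levels $v$:
$$\int_H|f-\psi_0|\,d\mu\le CKL^{5/2}\sqrt{\rho/w}. \tag{11}$$

*Step 4: the pilot is accurate on $D$.* For any three numbers $f,g,\psi_0\in[0,1]$,
$$(\psi_0-f)^2-2(\psi_0-f)(g-f)\le\min\big\{(g-\psi_0)^2,\ 3|\psi_0-f|\big\}.$$
Integrate this over $D$, using the first bound outside $H$ and the second on $H$. By (10) and (1),
$$\int_D(f-\psi_0)^2dP_X\le4\sum_{c\text{ accepted}}t_c+C(w+\tau)\rho+3\kappa\int_H|f-\psi_0|\,d\mu. \tag{12}$$

*Step 5: conclusion.* Accepted claims are plausible, so
$$\int_D(\hat\psi_w-f)^2dP_X\le4\kappa\tau\sum_{\ell\ge w}a(S_\ell)\le CK^2L^3/w^2.$$
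Outside $D$ we have $\hat\psi_w=g$, and (10) applies. Combining these facts with (9), (11) and (12),
$$d_0(\hat\psi_w)\le C\Big\{(w+L)\rho+K^{3/2}L^3\sqrt{\rho/w}+K^3L^4/w^2\Big\}.$$
Take for $w$ the largest power of two not exceeding $KL^2\rho^{-1/3}$. The right side is then at most $CKL^2\rho^{2/3}$. If this $w$ exceeds $n$, then $KL^2\rho^{2/3}\ge n\rho\ge1/C$ and the theorem is trivial.

Finally, apply (3) on the third part of the data, with $W=\Omega$, to each $\hat\psi_w$. With probability at least $1-1/n$,
$$d_0(\hat\psi)\le3\min_w d_0(\hat\psi_w)+CL/n.$$
The exceptional events add at most $3/n$ to the risk, and $1/n\le C\rho$. $\square$

### 3.2 The exponent cannot be improved

For a given library, let
$$\mathcal R_n(\varepsilon)=\inf_{\tilde\psi}\ \sup_{\rho(\psi_0)\le\varepsilon}E\,d_0(\tilde\psi),$$
with $P_X=\mu$ and Bernoulli outcomes. The infimum is over all estimators.

All our lower bounds use one standard observation. Let $E$ be a finite disjoint union of pieces, each of measure at most $1/n$. Say that $\psi_0$ is *free on $E$* if it is fixed outside $E$ and may take either value $1/3$ or $2/3$ on each piece.

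Draw these values independently and uniformly. A piece receives no observation with probability at least $1/4$, and its value then has posterior variance $1/36$. So, if every such function has $\rho\le\varepsilon$,
$$\mathcal R_n(\varepsilon)\ge\mu(E\cap\Omega)/144. \tag{13}$$

**Theorem 3.2.**

*(a) For $5/n\le\varepsilon\le1$ there is a type A library with $K=3$ and $\mathcal R_n(\varepsilon)\ge c_0\,\varepsilon^{2/3}$.*

*(b) For every $d\ge3$ and $s\ge0$ there is a type B library with $K\le C\log^3n$ such that*
$$\mathcal R_n(\varepsilon)\ge c_0\,(\varepsilon/\log^2n)^{2/3}\quad\text{whenever }C\log^3(n)/n\le\varepsilon\le1.$$

**Proof:** (a) Put $\delta=(\varepsilon/5)^{1/3}$ and $N=\lceil n\delta^2\rceil\le2n\delta^2$. Take three independent covariates: $x_1$ and $x_2$ are Bernoulli$(\delta)$, and $x_3$ is uniform on $N$ values. Each partition records two of the three covariates, so the partitions commute.

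Let $\psi_0=1/3$ where $x_1=0$, and $\psi_0=2/3$ where $(x_1,x_2)=(1,0)$. Let it be free on $E=\{x_1=x_2=1\}$, with one piece for each value of $x_3$.

Outside $E$, the partition recording $(x_1,x_2)$ has no bias, and these points contribute at most $3/n$ to $\rho$. A piece with value $1/3$ lies in a cell of $(x_2,x_3)$ on which $\psi_0$ is constant. A piece with value $2/3$ lies in such a cell of $(x_1,x_3)$. These cells have measure $\delta/N$. Thus
$$\rho\le\frac3n+\delta^2\frac N{n\delta}\le\frac3n+2\delta^3\le\varepsilon.$$
Since $\mu(E)=\delta^2$, (13) gives the result.

(b) Use all axis-parallel boxes with dyadic half-widths between $1/(2n)$ and $1$ in the first three coordinates, and half-width $1$ in the others. The functions below depend only on the first three coordinates.

Let $n^{-1/2}\le\delta\le1/2$, and let $I$ be the interval of length $\delta$ centred at $1/2$. Divide $[0,1]$ into $N=\lceil n\delta^2\rceil$ equal intervals $I_j$. Let $\psi_0$ be free on the pieces $I\times I\times I_j$. Put $\psi_0=2/3$ where $x_1\in I$ and $x_2\notin I$, and $\psi_0=1/3$ elsewhere.

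Suppose $\psi_0$ is constant on a box in $[0,1]^3$, and $x$ lies in it at distances $t_1,t_2,t_3$ from its three pairs of faces. Then
$$r(x)\le1\wedge \frac{C}{nt_1t_2t_3}.$$
The integral of $1\wedge C/(nt_1\cdots t_i)$ over an $i$-dimensional box of sides at most one is at most $C\log^i(n)/n$. To check this, integrate separately where some distance is below $1/n$.

The complement of the free set in $[0,1]^3$ consists of four boxes, which contribute at most $C\log^3(n)/n$. A piece with value $1/3$ lies in the constant box $[0,1]\times I\times I_j$, with $t_1\ge1/4$. A piece with value $2/3$ lies in the constant box $I\times[0,1]\times I_j$, with $t_2\ge1/4$. Either way it contributes at most $C\delta\log^2(n)/n$. Hence
$$\rho\le C\log^3(n)/n+C\delta^3\log^2n.$$
Take $\delta=c_0(\varepsilon/\log^2n)^{1/3}$ and apply (13), with $\mu(E\cap\Omega)=3^{-d}\delta^2$. $\square$

### 3.3 Libraries that do not commute

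**Theorem 3.3.** *For regressograms on any $K$ partitions, the pilot satisfies $E\,d_0(f)\le C\sqrt{KL\rho}$. Conversely, if $K\ge2$ and $4/n\le\varepsilon\le1/K$, some library of $K$ regressograms has $\mathcal R_n(\varepsilon)\ge c_0\sqrt{K\varepsilon}$.*

**Proof:** Fix a power of two $v\ge2$. Every point with $v(x)\ge v$ lies in the cell of a true claim of level $v$. These claims have total weight at most $K/v$. By (2) and (1),
$$d_0(f)\le CKL/v+C\rho v.$$
Taking $v$ of order $\sqrt{KL/\rho}$ proves the upper bound.

For the lower bound, put $h=\lfloor K/2\rfloor$ and $N=\lfloor n\sqrt{\varepsilon/(8h)}\rfloor$. Then $N\ge1$ and $hN\le n/2$. Let $E$ consist of atoms $E_{ij}$ of mass $1/n$, for $i\le h$ and $j\le N$. Divide the remaining mass equally among atoms $A_1,\dots,A_N,B_1,\dots,B_N$.

For each $i$, form the partition whose cells are the sets $A_j\cup E_{ij}$, the set $\bigcup_jB_j$, and the remainder if it is nonempty. Form a second partition by exchanging $A$ and $B$. Repeat one partition if $K$ is odd.

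Let $\psi_0$ be $1/3$ on the $A_j$, $2/3$ on the $B_j$, and free on $E$. Points outside $E$ contribute at most $2/n$ to $\rho$. Each $E_{ij}$ lies in a cell of mass at least $1/(4N)$ on which $\psi_0$ is constant. Hence
$$\rho\le2/n+4hN^2/n^2\le\varepsilon.$$
Now apply (13), with $\mu(E)=hN/n$. $\square$

### 3.4 The size of the library

An ordinary super learner pays only a logarithm for a library of polynomial size. Against the conditional oracle, such a library can destroy the two-thirds law.

**Theorem 3.4.** *Let $d=2j+1\ge3$. For all large $n$ there are a type B library with $K\le Cn^{j/(j+1)}$ and an $\varepsilon$ of order $n^{-(j+2)/(2j+2)}$ such that*
$$\mathcal R_n(\varepsilon)\ge c_0\,\varepsilon^{4/(d+3)}.$$

**Proof:** Write $x=(y,z,t)\in\mathbb R^j\times\mathbb R^j\times\mathbb R$, and put
$$\phi(x)=t-\tfrac12+(|z|^2-|y|^2)/(4j).$$
Let $\delta$ be a power of two of order $n^{-1/(j+1)}$. Put $\psi_0=2/3$ where $\phi\ge\delta$ and $\psi_0=1/3$ where $\phi\le-\delta$. Let it be free on the layer between. The layer meets $\Omega$ in measure of order $\delta$.

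Fix a small constant $\alpha=\alpha(d)$. For each dyadic $\sigma\in[\delta,1]$, and each $b$ in an $\alpha\sqrt\sigma$-net of the unit ball of $\mathbb R^{2j}$, include the window
$$U=\{(\eta,\zeta,\theta):\ |\eta|\le\alpha\sqrt\sigma,\ \ |\zeta|\le\alpha,\ \ |\theta+b\cdot(\eta,\zeta)|\le\alpha\sigma\}.$$
Also include the window with the bounds on $\eta$ and $\zeta$ exchanged. Their volumes have order $\sigma^{j/2+1}$, and $K\le C\delta^{-j}$.

For $x\in\Omega$, choose $b$ nearest to the $(y,z)$-gradient of $\phi$ at $x$. Expanding the quadratic shows that, on $U$,
$$\phi(x+(\eta,\zeta,\theta))-\phi(x)\ge\frac{|\zeta|^2-|\eta|^2}{4j}-\alpha\sigma-\alpha\sqrt\sigma(|\eta|+|\zeta|)\ge\frac{|\zeta|^2}{8j}-\sigma.$$

If $\phi(x)\ge2\delta$, take $\sigma\in(\phi(x)/4,\phi(x)/2]$. Then $\psi_0$ is constant on $x+U$, so $r(x)\le C/(n\phi(x)^{j/2+1})$.

If $|\phi(x)|<2\delta$ and $\psi_0(x)=2/3$, take $\sigma=\delta$. Then $\psi_0=2/3$ on $x+U$ except possibly where $|\zeta|^2\le24j\delta$. This is at most a fraction $C\delta^{j/2}$ of the window. The variance term has the same order, so $r(x)\le C\delta^{j/2}$.

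Points with $\psi_0(x)=1/3$ use the exchanged windows in the same way. Integration gives $\rho\le\varepsilon:=C\delta^{j/2+1}$. By (13), $\mathcal R_n(\varepsilon)\ge c_0\delta$, which is the stated bound. $\square$

**Discussion of Theorems 3.1–3.4.** For libraries of polylogarithmic size, the worst-case price of the conditional oracle is now determined up to logarithms.

| Library | Best attainable risk |
|---|---|
| Local polynomials with convex windows, any $d\ge3$ | $\rho^{2/3}$ |
| Regressograms on commuting partitions | $\rho^{2/3}$ |
| Regressograms on arbitrary partitions | $\rho^{1/2}$ |

The oracles in Theorems 3.2 and 3.3 use only windows on which $\psi_0$ is constant. The table therefore also holds for the classical supremum benchmark.

In the first two rows, the rate faster than $n^{-1/4}$ sought in [2] is available in $L^2$ norm whenever $\rho$ is below $n^{-3/4}$ by a sufficient logarithmic factor. By Theorem 3.2 the exponent $3/4$ cannot be lowered.

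Theorem 3.4 shows that the factor $K$ in Theorem 3.1 cannot be replaced, in all dimensions, by $K^a$ with $a<1/3$. We have not determined the best power of $K$ or of the logarithm.

## 4 Practical Aspects: Computation, Interpretability and Trees

**Computation.** The pilot uses at most $CKn^{1+p/2}$ sleeping experts, and there are at most $CKnL$ claims. Algorithm 1 thus needs polynomially many integrals, pairwise comparisons of fitted functions, and sample means. For regressograms these are finite sums over the atoms of the common refinement. The running time is then polynomial in $n$, $K$ and the number of atoms. The algorithm uses $\mu$ and $\kappa$, but not $\rho$.

**Interpretability.** The output is a decision list. At each level, in decreasing order, the accepted cells come first and the undisputed cells follow. The first listed cell containing $x$ names the expert.

**Connection to trees.** Theorem 3.1 cannot be obtained by approximating $\psi_0$ with a few constant boxes. Let $N$ be even, and let $\chi=\pm1$ alternate on $N$ equal subintervals of $[0,1]$. Let $\psi_0$ indicate that the majority of $\chi(x_1),\chi(x_2),\chi(x_3)$ is positive.

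At every point two signs agree, so $\psi_0$ is constant along the remaining axis. The three grids that each ignore one coordinate therefore have $\rho\le N^2/n$.

On each of the $N^3/8$ period cubes, $\psi_0$ has coefficient $-1/4$ on $\chi(x_1)\chi(x_2)\chi(x_3)$. A box with no corner inside that cube is orthogonal to this product there. So any linear combination of at most $N^3/128$ box indicators has squared error at least $1/32$.

When $N^3$ is of order $n$, every bound of the form "approximation error plus number of boxes over $n$" stays bounded away from zero. Yet $\rho=O(n^{-1/3})$, and Algorithm 1 converges at a polynomial rate.

## 5 Conclusions

The unrestricted conditional oracle cannot in general be matched, but its risk determines what can be achieved. For convex windows and commuting partitions, a decision list of experts attains the two-thirds power of that risk, and no estimator has a better exponent. This exponent does not deteriorate with the dimension and requires no regularity of the oracle's choices. For arbitrary partitions it falls to one half.

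## References

[1] M.J. van der Laan, E.C. Polley and A.E. Hubbard, *Super learner*, Stat. Appl. Genet. Mol. Biol. 6 (2007).

[2] G. Valdes, Y. Interian, E. Gennatas and M. van der Laan, *Conditional Super Learner*, arXiv:1912.06675 (2019).

[3] Y. Yang, *Localized model selection for regression*, Econometric Theory 24 (2008).

[4] D.L. Donoho and I.M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika 81 (1994).

[5] O.V. Lepski, E. Mammen and V.G. Spokoiny, *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors*, Ann. Statist. 25 (1997).

[6] A. Goldenshluger and A. Nemirovski, *On spatially adaptive estimation of nonparametric regression*, Math. Methods Statist. 6 (1997).

[7] G. Kerkyacharian, O. Lepski and D. Picard, *Nonlinear estimation in anisotropic multi-index denoising*, Probab. Theory Related Fields 121 (2001).

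[8] A. Goldenshluger and O. Lepski, *Universal pointwise selection rule in multivariate function estimation*, Bernoulli 14 (2008).

[9] A. Goldenshluger and O. Lepski, *On adaptive minimax density estimation on $\mathbb R^d$*, Probab. Theory Related Fields 159 (2014), arXiv:1210.1715.

[10] D.L. Donoho, *CART and best-ortho-basis: a connection*, Ann. Statist. 25 (1997).

[11] S. Chatterjee and S. Goswami, *Spatially adaptive online prediction of piecewise regular functions*, arXiv:2203.16587 (2022).

[12] Y. Freund, R.E. Schapire, Y. Singer and M.K. Warmuth, *Using and combining predictors that specialize*, Proc. STOC (1997).

[13] R. Bar-Yehuda and S. Even, *A linear-time approximation algorithm for the weighted vertex cover problem*, J. Algorithms 2 (1981).

[14] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. 18 (2009).
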